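\documentclass[12pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\title{On the Greedy Version of the Nearest Neighbor Rule\\
for the Metric Traveling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\small
We determine the leading constant in the approximation ratio of the greedy
algorithm, the version of the nearest neighbor rule that grows many partial
tours at once. On metric instances with at most $n$ cities, and with ties broken
in the worst way, the ratio is $(\gamma+o(1))\log_2 n$, where
$\gamma=3/(4+3\log_2 3)=0.3426\ldots$. The constant was previously known to lie
between $0.14$ and $0.5$. As in the construction of Hougardy and Wilde for the
nearest neighbor rule, one family of subsets of $\mathbb{Z}^2$ gives the lower
bound for graphic, euclidean, and rectilinear distances simultaneously.
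\end{abstract}

{\small\textbf{keywords:} traveling salesman problem; nearest neighbor rule;
greedy algorithm; approximation ratio}

\section{Introduction}

An instance of the \emph{metric traveling salesman problem} (TSP) is a finite
set of cities with a metric $d$, and the task is to find a shortest tour through
all cities. The instance is \emph{euclidean} or \emph{rectilinear} if the cities
are points in the plane and $d$ comes from the $L^2$- or the $L^1$-norm. It is
\emph{graphic} if $d$ is the shortest path metric of a connected unweighted
graph on the cities. The \emph{approximation ratio} of a heuristic on a class of
instances is the supremum of the length of its tour divided by the optimum,
taken over all instances with at most $n$ cities and all ways of breaking ties.
We write $\log$ for $\log_2$.

The \emph{nearest neighbor rule} (NNR) grows one path, always moving to a
closest unvisited city. The \emph{greedy algorithm}, also called the multiple
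fragment heuristic~\cite{Ben1992}, applies this idea to many paths at once. It
maintains a partition of the cities into paths, called \emph{fragments}. Each
fragment has two \emph{ends}, which we call \emph{mates}. Initially every city
is a fragment and carries both of its ends. In each step the algorithm picks two
ends of different fragments at minimum distance and connects them by an edge.
These two ends disappear, and their former mates become mates. The last
remaining fragment is closed to a \emph{greedy tour}.

\subsection{Known Results}

For the nearest neighbor rule, Rosenkrantz, Stearns, and Lewis~\cite{RSL1977}
proved the upper bound $\frac12\lceil\log n\rceil+\frac12$, and
Pritchard~\cite{Pri2007} showed that the factor $\frac12$ is attained by graphic
instances. Building on work of Hurkens and Woeginger~\cite{HW2004}, Hougardy and
Wilde~\cite{HW2015} obtained the lower bound $\frac14\log n-O(1)$ from grids
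with two rows. Their instances are bad for graphic, euclidean, and rectilinear
distances simultaneously.

For the greedy algorithm, Frieze~\cite{Fri1979} proved that the ratio is
$O(\log n)$ and $\Omega(\log n/\log\log n)$. The best upper bound we know of is
$\frac12\lceil\log n\rceil+\frac12$, due to Ong and Moore~\cite{OM1984}.
Brecklinghaus and Hougardy~\cite{BH2015} adapted the construction
of~\cite{HW2015} to the greedy algorithm. They obtained the lower bound
$\frac29\log_3 n\approx0.14\log n$, again for all three kinds of distances.

\subsection{Our Contribution}

We show exactly how far constructions of this kind can be pushed for the greedy
algorithm. Let
$$h:=\log 3+\tfrac43=2.918\ldots\qquad\text{and}\qquad\gamma:=1/h=0.3426\ldots$$
Theorem~\ref{thm:lower} gives one family of subsets of $\mathbb{Z}^2$ on which
the ratio reaches $(\gamma-o(1))\log n$ for graphic, euclidean, and rectilinear
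distances. Theorem~\ref{thm:upper} shows that no metric instance has a ratio
above $(\gamma+o(1))\log n$. Thus the leading constant is $\gamma$ in all four
classes, and the greedy algorithm has a strictly better worst case than the
nearest neighbor rule. Our bad tours are also NNR tours; we return to this in
Section~\ref{sec:comments}.

The idea of nesting many layers around a ring is taken from
Pritchard~\cite{Pri2007}. Edges that span the middle third of an interval appear
in the analysis of greedy matching by Reingold and Tarjan~\cite{RT1981}. The
upper bound uses the principle, due to Jones~\cite{Jon1990}, that a curve of
finite length is almost straight at most places and scales; see~\cite{DS2021}
for metric spaces. We prove the weak form that we need, so the paper is
self-contained.

\section{The Construction of Bad Instances}\label{sec:construction}

Fix $\varepsilon>0$, let $w$ be a large integer, and put
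$k:=\lfloor\log w/(h+2\varepsilon)\rfloor$ and $M:=2k+1$. We first define sets
of integers
$$\{0,w\}=Y_{k+1}\subseteq Y_k\subseteq\dots\subseteq Y_1\subseteq
Y_0=\{0,1,\dots,w\}.$$
A \emph{gap} of such a set is the interval between two consecutive elements. It
is \emph{long} if its length is at least $2$. For $t=k,\dots,1$ we obtain $Y_t$
from $Y_{t+1}$ by refining every gap $[a,b]$ as in Figure~\ref{fig:refine}. Let
$a':=a+M$, $b':=b-M$, and $g:=b'-a'$. Add all integers of $[a,b]$ within
distance $M$ of $a$ or $b$. If $g\ge2$, also add
$$a'+z_i\quad\text{and}\quad b'-z_i,\qquad\text{where }
z_i:=\left\lceil\frac{g}{3\cdot2^i}\right\rceil,\quad i=0,1,2,\dots$$

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.42cm,y=1cm]
\draw (-2,0) -- (26,0);
\foreach \x in {-2,-1,0,1,2,4,8,16,20,22,23,24,25,26} \fill (\x,0) circle(0.6mm);
\foreach \x/\y in {2/4,4/8,8/16,16/20,20/22}
  \draw[blue] (\x,0) to[bend left=35] (\y,0);
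\draw (-2,-0.45) node {$a$};  \draw (0,-0.41) node {$a'$};
\draw (24,-0.41) node {$b'$}; \draw (26,-0.42) node {$b$};
\draw (6,-0.45) node {$g/6$}; \draw (12,-0.45) node {$g/3$};
\draw (18,-0.45) node {$g/6$};
\end{tikzpicture}
\caption{The refinement of a gap, drawn with $M=2$ and $g=24$. The arcs mark
the new long gaps.}
\label{fig:refine}
\end{figure}

\begin{lemma}\label{lem:sets}
The sets $Y_t$ have the following properties.
\begin{itemize}
\item[\rm(a)] Both endpoints of a long gap of $Y_t$ of length $\lambda$, where
$1\le t\le k$, have distance at least $\lambda+M$ from every element of
$Y_{t+1}$.
\item[\rm(b)] $|Y_1|=O(w^{1-c})$ for some $c=c(\varepsilon)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
New long gaps arise only if $g\ge2$. In this case $2z_0\le g$, and $z_i=1$ for
large $i$. The middle gap has length $g-2z_0\le g/3\le z_0$. The other new long
gaps have lengths $z_i-z_{i+1}\le z_{i+1}$. So every new long gap is at least its
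own length away from $a'$ and from $b'$. This gives (a).

For (b) let $p$ range over the proportions
$\frac13,\frac16,\frac16,\frac1{12},\frac1{12},\dots$. Then
$$\sum p=1\qquad\text{and}\qquad-\sum p\log p=\log3+\frac23\sum_{i\ge1}i2^{-i}=h.$$
The function $s\mapsto\log\sum p^s$ therefore vanishes at $s=1$ and has
derivative $-h$ there. Hence we can fix $s\in(0,1)$ and $\mu>\sum p^s>1$ with
$\log\mu<(h+\varepsilon)(1-s)$.

Let $F(x):=\min\{x,Ax^s\}$ for a large constant $A$. We claim that the lengths
$\lambda$ of the long gaps created in $[a,b]$ satisfy
$\sum F(\lambda)\le\mu F(b-a)$. This is clear if $F(b-a)=b-a$. Otherwise
$b-a>A^{1/(1-s)}$. There are $O(\log(b-a))$ new long gaps, and each has length
at most $gp+1$ for its own proportion $p$. If $A$ is large enough in terms of
$s$ and $\mu$, then
$$\sum\lambda^s\le(b-a)^s\sum p^s+O(\log(b-a))\le\mu(b-a)^s,$$
and the claim follows.

Since $F\ge1$ on long gaps, every $Y_t$ has at most $A\mu^kw^s$ long gaps. Only
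long gaps receive new elements, and each receives $O(\log w)$ of them. Thus
$|Y_1|=O(\mu^kw^s\log^2w)$. The exponent of $w$ in $\mu^kw^s$ is at most
$s+(1-s)\frac{h+\varepsilon}{h+2\varepsilon}<1$, which proves (b). \qed
\end{proof}

The set $V\subset\mathbb{Z}^2$ of cities consists of $k+1$ concentric
\emph{rings}. For $0\le t\le k$, ring $t$ lies on the boundary of the square
$[-t,w+t]^2$. It contains the \emph{bottom side} $\{(x,-t):x\in Y_t\}$ and the
three sides obtained from it by rotating the square. We call $x$ the
\emph{position} of $(x,-t)$ and of its rotated copies. Ring $t$ also contains
all lattice points of that boundary that have no coordinate in the open interval
$(0,w)$. By Lemma~\ref{lem:sets}(b) we have $|V|=4w+o(w)$.

Let $G$ be the graph on $V$ that joins cities at euclidean distance $1$. It is
connected, because the sets $Y_t$ are nested. We consider any metric $d$ on $V$
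with the following two properties.
\begin{itemize}
\item[(i)] Neighbors in $G$ have distance $1$, and the distance of any two
cities is at least their $L^\infty$-distance.
\item[(ii)] If $u,u',v',v$ lie in this order on one side of one ring, where
$u=u'$ and $v'=v$ are allowed, then $d(u',v')\le d(u,v)$.
\end{itemize}
By (i), $d$ is at most the graph metric of $G$. In particular, two cities on one
side of one ring whose positions differ by $\lambda$ have distance at most
$\lambda+2k$, as we can walk along ring $0$.

The euclidean and the rectilinear metric clearly have both properties, and the
graph metric has property (i). To check (ii) for the graph metric, let $u$ and
$v$ lie on the bottom side of ring $t$, and take a shortest path between them.
If it reaches a top side, its length is at least $2w\ge d(u',v')$. Otherwise it
crosses each column strictly between $u$ and $v$ on a bottom side. Let $t'$ be
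the smallest index among $t$ and the rings of these crossings. The path makes at
least $2(t-t')$ vertical moves, and $Y_{t'}$ contains all integers between the
positions of $u$ and $v$. So the path from $u'$ to $v'$ along ring $t'$ is no
longer than it.

Next we define a tour $T$. Connect the cities of each ring in their cyclic
order, and delete the edge from $(0,-t)$ to $(1,-t)$. For $0\le t<k$, add the
edge from $(0,-t)$ to $(0,-t-1)$ if $t$ is even, and from $(1,-t)$ to $(1,-t-1)$
if $t$ is odd. This gives a path through all cities. We call its first and last
city \emph{special}, and we connect them to obtain $T$.

\begin{lemma}\label{lem:greedy}
For every metric with properties {\rm(i)} and {\rm(ii)}, the tour $T$ is a
greedy tour.
\end{lemma}

\begin{proof}
Let $\ell(u)$ be the length of a longest edge of $T$ at $u$. It suffices to
prove:
\begin{itemize}
\item[$(*)$] If $u\ne v$ and $d(u,v)<\min\{\ell(u),\ell(v)\}$, then $T$ contains
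a path from $u$ to $v$ whose edges have length at most $d(u,v)$.
\end{itemize}
Indeed, add the edges of $T$ in order of nondecreasing length. When an edge of
length $\theta$ is added, every city $u$ that still carries an end has
$\ell(u)\ge\theta$. By $(*)$, two such cities at distance less than $\theta$ lie
in the same fragment. So each edge is a valid choice for the greedy algorithm.

Let $u$ and $v$ be as in $(*)$. Then $\ell(u),\ell(v)>1$. The two cities are not
both special, because then $\ell(u)=d(u,v)$. We may assume that $u$ is not
special and that, unless $v$ is special, the ring $t$ of $u$ is not outside the
ring of $v$.

The longest edge at $u$ spans a long gap of $Y_t$ of some length $\lambda$, and
$\ell(u)\le\lambda+2k$. By Lemma~\ref{lem:sets}(a), the position of $u$ differs
by at least $\ell(u)+1$ from every element of $Y_{t+1}$, including $0$ and $w$.
By (i), the following cities therefore have distance at least $\ell(u)$ from
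$u$:
\begin{itemize}
\item all cities that do not lie on the same side as $u$ of some ring,
\item all cities on the same side of a ring outside ring $t$, and
\item all cities at position $0$ or $1$, in particular the special ones.
\end{itemize}
Hence $v$ lies on the same side of the same ring as $u$, and both have position
at least $2$. The part of this side between them belongs to $T$, and (ii) gives
$(*)$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
For every large $n$ there are a set $V\subset\mathbb{Z}^2$ of at most $n$ cities
and a tour $T$ with the following property. In the euclidean instance, in the
rectilinear instance, and in the graphic instance of the unit distance graph on
$V$, the tour $T$ is a greedy tour and is at least $(\gamma-o(1))\log n$ times
longer than an optimum tour.
\end{theorem}

\begin{proof}
Take $w:=\lfloor n/5\rfloor$. The tour $T$ has length at least $4wk$. Ring $0$ is
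a cycle of length $4w$ in $G$, and the remaining cities can be attached to it by
a forest with $o(w)$ edges of $G$. Doubling this forest shows that the optimum
is at most $4w+o(w)$. So the ratio is at least
$(1-o(1))\log n/(h+2\varepsilon)$. Now let $\varepsilon$ tend to $0$ slowly.
\qed
\end{proof}

\section{The Greedy Algorithm on a Line}\label{sec:line}

The greedy algorithm adds edges in order of nondecreasing length. When it adds
an edge of length $\theta$, any two ends that are not mates have distance at
least $\theta$. (We ignore the edge that closes the tour until the very end.)
The following definition describes what this looks like in a small window in
which the metric is almost that of a line.

Fix an integer $N\ge1$, and let $\omega\in[1,2]$ and $\delta\ge0$. A \emph{line
run with error $\delta$} starts with finitely many points in $[0,\omega]$, which
may coincide, and removes points in steps. Some disjoint pairs of points are
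marked as mates. Each step has a \emph{threshold} $\theta\in[2^{-N},1]$. The
thresholds are nondecreasing, and the following rules hold.
\begin{itemize}
\item[(R1)] At a step with threshold $\theta$, any two remaining points that are
not mates of each other have distance at least $\theta-\delta$.
\item[(R2)] A step is a \emph{loss}, which removes one point, or a \emph{join},
which removes two points that are not mates of each other and have distance at
most $\theta+\delta$.
\item[(R3)] Mates stay mates until one of them is removed. If both points of a
join have mates, then these become mates. Points without a mate may be paired at
any time.
\end{itemize}

Our analysis of line runs rests on three inequalities. For $\alpha,\beta\ge0$
let $\sigma:=\alpha+1+\beta$ and, with $0\log0=0$, define
\begin{align*}
Q(\alpha,\beta)&:=\frac{\sigma\log\sigma-\alpha\log\alpha-\beta\log\beta-h}{h-2},\\
\tau(\alpha)&:=\min\{\alpha,\ 2.5\},\\
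\chi(\alpha)&:=\min\{5\alpha,\ 1+2.5\alpha,\ 2.3+1.2\alpha,\ 5.3\}.
\end{align*}

\begin{lemma}\label{lem:ineq}
We have
\begin{align}
Q(\alpha,\beta)&\ge\tau(\alpha)+\tau(\beta)
  &&\text{for }\alpha\ge1,\ \beta\ge1,\label{eq:1}\\
Q(\alpha,\beta)&\ge\chi(\alpha)+\tau(\beta)-\tau(\sigma)
  &&\text{for }\alpha\ge0,\ \beta\ge1,\label{eq:2}\\
Q(\alpha,\beta)&\ge\chi(\alpha)+\chi(\beta)-\chi(\sigma)
  &&\text{for }\alpha\ge0,\ \beta\ge0.\label{eq:3}
\end{align}
\end{lemma}

\begin{proof}
The expression $\sigma\log\sigma-\alpha\log\alpha-\beta\log\beta$ is $\sigma$
times the entropy of $(\alpha,1,\beta)/\sigma$. So $Q$ is concave, and it is
increasing in both variables. Move the terms $\tau(\sigma)$ and $\chi(\sigma)$
to the left. Then each left side is concave and increasing. Each right side is
affine on the cells of the grid $\{0,0.4,1,2.5\}^2$, and it does not change when
a variable grows beyond $2.5$. It therefore suffices to check the grid points.

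The table lists $Q$, rounded down. It also lists the largest right side of
\eqref{eq:1}--\eqref{eq:3} that applies to the pair in either order.
\begin{center}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|cccccccccc}
$\alpha$ & $0$ & $0$ & $0$ & $0$ & $0.4$ & $0.4$ & $0.4$ & $1$ & $1$ & $2.5$\\
$\beta$ & $0$ & $0.4$ & $1$ & $2.5$ & $0.4$ & $1$ & $2.5$ & $1$ & $2.5$ & $2.5$\\
\hline
$Q$ & $-3.18$ & $-1.87$ & $-1$ & $0.11$ & $-0.37$ & $0.69$ & $2.13$ & $2$ & $3.85$ & $6.51$\\
right side & $-3.5$ & $-1.98$ & $-1$ & $0$ & $-0.46$ & $0.6$ & $2$ & $2$ & $3.8$ & $5.3$
\end{tabular}
\end{center}
The values $Q(0,1)=-1$ and $Q(1,1)=2$ are exact, the latter because
$3\log3=3h-4$. \qed
\end{proof}

The two tight cases are the two ways in which a long edge arises in
Figure~\ref{fig:refine}: as a side edge and as the middle edge.

\begin{lemma}\label{lem:line}
For every $N$ there is a $\delta_N>0$ such that every line run with error at
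most $\delta_N$ satisfies
$$h\sum_{\text{joins}}\theta~\le~\omega N+31+5\sum_{\text{losses}}\theta.$$
\end{lemma}

\begin{proof}
We first prove this for error $0$, with $30$ in place of $31$. Put two permanent
sentinels at $-1$ and $\omega+1$, and sort the points. The intervals between
neighbors in this order are the \emph{gaps}. Let $\Phi:=\sum g\log g$, summed
over the lengths $g$ of all gaps. For a point $p$ let $W(p)$ be the length of the
larger gap next to $p$.

Two mates that are neighbors form a \emph{twin}. All other points, except the
sentinels, are \emph{single}. At threshold $\theta$, a single point $p$ has
\emph{credit} $\min\{W(p),2.5\theta\}$. A twin $\{p,q\}$ with a gap of length
$g$ between its points has credit
\begin{equation}\label{eq:twin}
\min\{5g,\ 2.5g+W,\ 2.3\theta+1.2W,\ 5.3\theta\},\qquad W:=\min\{W(p),W(q)\}.
\end{equation}
Our potential $\Psi$ is $\Phi$ plus $h-2$ times the total credit.

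No credit decreases when $\theta$ or a value $W(p)$ grows. Now suppose that two
points do not form a twin at the beginning of a step with threshold $\theta$,
but form one before the next step. They were not mates, or there was a third
point between them. In both cases (R1) gives $W\ge g\ge\theta$. Then each term
in~\eqref{eq:twin} is at least $2.5\theta+\min\{W,2.5\theta\}$, which bounds the
sum of their credits as single points. So forming a twin does not decrease the
total credit either. In a step we therefore only have to account for the credit
of the removed points and of the twins that contain them.

A loss does not decrease $\Phi$, and it destroys credit at most $5.3\theta$. So
it decreases $\Psi$ by at most $5\theta$.

We claim that a join increases $\Psi$ by at least $h\theta$. Changes of $\Psi$
scale linearly, so we may assume $\theta=1$. Let $x<y$ be the removed points.
They have distance exactly $1$. A point strictly between them would be a mate of
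both, which is impossible. Only mates can coincide, and exchanging two
coinciding mates in the order does not change $\Psi$. So we may assume that $x$
and $y$ are neighbors.

Let $p$ be the left neighbor of $x$, at distance $\alpha$, and let $q$ be the
right neighbor of $y$, at distance $\beta$. The join merges three gaps into one
of length $\sigma=\alpha+1+\beta$, and $\Phi$ grows by $h+(h-2)Q(\alpha,\beta)$.
We must show that the total credit drops by at most $Q(\alpha,\beta)$. If $x$ is
single, then $\alpha\ge1$ and $x$ has credit $\tau(\alpha)$. Otherwise $\{p,x\}$
is a twin with $W\le\max\{\alpha,1\}$, and its credit is at most $\chi(\alpha)$.
The same holds for $y$ and $\beta$. Up to symmetry there are three cases.
\begin{itemize}
\item If $x$ and $y$ are single, we apply~\eqref{eq:1}.
\item If $\{p,x\}$ is a twin and $y$ is single, then after the join $p$ has
credit at least $\tau(\sigma)$ as a single point. We apply~\eqref{eq:2}.
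\item If $\{p,x\}$ and $\{y,q\}$ are twins, then $\{p,q\}$ becomes a twin by
(R3). It has $W\ge g=\sigma\ge1$, so its credit is at least $\chi(\sigma)$. We
apply~\eqref{eq:3}.
\end{itemize}
This proves the claim.

By (R1), at most $2(\omega/\theta+1)$ points are present at a step with
threshold $\theta$. So the final credit is at most $5.3(\omega+1)<16$, and the
final value of $\Phi$ is at most $4\log4=8$. At the start, the two outer gaps
contribute at least $0$ to $\Phi$. There are at most $2^{N+3}$ other gaps, of
total length at most $\omega$. By convexity they contribute at least
$-\omega(N+3)-1$. Altogether $\Psi$ grows by at most $\omega N+30$, which proves
the bound for error $0$.

Now suppose that the lemma fails for some $N$ and a sequence of runs whose
errors tend to $0$. By (R1) the number of points in these runs is bounded. So we
can pass to a subsequence in which the removed points and the pairs of mates are
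the same at every step, and in which $\omega$, the positions, and the thresholds
converge. The limit is a line run with error $0$ that violates the bound just
proved. \qed
\end{proof}

\section{The Upper Bound}\label{sec:upper}

Consider any metric instance with $n$ cities whose optimum tour has length $L$.
The \emph{scales} are the numbers $R=2^{-i}L$ for $i\ge1$. For $0<\delta<1$ we
call a scale $R$ \emph{$\delta$-straight} if the cities can be partitioned into
sets $X_0,X_1,\dots,X_m$ with the following properties.
\begin{itemize}
\item[(S1)] $X_0$ can be covered by at most $L/R$ sets of diameter at most
$\delta R$.
\item[(S2)] For $i\ge1$ there is a map $f_i:X_i\to[0,L_i]$ that changes every
distance by at most $\delta R$. Here $L_i\ge R$ and $\sum L_i\le L$.
\item[(S3)] Cities in two different sets among $X_1,\dots,X_m$ have distance at
least $R$.
\end{itemize}

\begin{lemma}\label{lem:straight}
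For every $\delta\in(0,1)$ there is a constant $C(\delta)$ such that, for every
metric instance and every $I$, at most $\delta I+C(\delta)$ of the first $I$
scales are not $\delta$-straight.
\end{lemma}

\begin{proof}
Embed the cities isometrically in $\mathbb{R}^n$ with the $L^\infty$-norm. Let
$\Lambda(r)$ be the minimum length of a closed polygon that passes within
distance $r$ of every city. The function $\Lambda$ is nonincreasing and at most
$L$. Let $\beta:=\delta/5$, let $\eta\le\beta/12$ be a power of two, and let
$J:=\lceil\log(2/\eta)/(\eta\delta)\rceil$.

Divide the scales into groups of $J$ consecutive ones. For a group with largest
scale $S$ put $r:=\eta2^{-J}S$. Call the group \emph{good} if $S\le\eta L$ and
$$\Lambda(r)-\Lambda(2S)~\le~\eta rL/S~=~\eta^22^{-J}L.$$
Every number lies in at most three of the intervals $[r,2S]$, so the left sides
sum to at most $3L$. Hence the number of groups that are not good is bounded in
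terms of $\delta$. It remains to show that a good group contains at most
$\delta J$ scales that are not $\delta$-straight.

Cut a polygon that attains $\Lambda(r)$ into arcs of length $S$ and at most one
shorter arc. The \emph{excess} of an arc is its length minus the distance of its
endpoints. Replacing every arc by a segment gives a polygon that passes within
distance $2S$ of every city. So the total excess is at most $\eta rL/S$. Call an
arc \emph{flat} if it has length $S$ and excess at most $r$. At most
$\eta L/S+1\le2\eta L/S$ arcs are not flat. On a flat arc, the distance of any
two points differs by at most $r$ from their distance along the arc.

For $\rho>0$ let $P(\rho)$ be the maximum of $\sum(|A_i|-\rho)$ over all families
of closed subarcs $A_i$ of flat arcs that have pairwise distance at least
$\rho$. Here $|A_i|$ is the length of $A_i$. We may require $|A_i|\ge\rho$, so
the maximum exists by compactness. The function $P$ is nonincreasing and takes
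values in $[0,L]$. Hence the differences $P(\eta R)-P(2R)$ sum to at most
$L\log(2/\eta)$ over the scales $R$ of the group. So all but $\delta J$ of these
scales satisfy
\begin{equation}\label{eq:P}
P(\eta R)-P(2R)\le\eta L.
\end{equation}

We show that such a scale $R$ is $\delta$-straight. Note that $r\le\beta R$. Let
$A_1,\dots,A_m$ attain $P(2R)$, with $L_i:=|A_i|\ge2R$. Let $X_i$ consist of the
cities within distance $2\beta R$ of $A_i$, and let $f_i$ map such a city to the
arc length parameter of a nearest point of $A_i$. Then $f_i$ changes distances
by at most $4\beta R+r\le\delta R$, and different sets $X_i$ are at least
$2R-4\beta R\ge R$ apart. This gives (S2) and (S3).

Let $X_0$ be the set of the remaining cities. Consider the points of the polygon
that have distance more than $\beta R$ from all $A_i$. Among them choose a
maximal set $Z$ with pairwise distances at least $\beta R$. Every city of $X_0$
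is within distance $r+\beta R\le2\beta R$ of $Z$. So (S1) follows if
$|Z|\le L/R$.

An arc contains at most $2S/(\beta R)$ points of $Z$. Hence at most
$4\eta L/(\beta R)$ points of $Z$ lie on arcs that are not flat. For every other
point of $Z$, take a subarc of length $\beta R/4$ of a flat arc that contains
it. These subarcs together with $A_1,\dots,A_m$ form an admissible family for
$P(\eta R)$, and each new subarc contributes at least $\beta R/8$.
By~\eqref{eq:P} there are at most $8\eta L/(\beta R)$ of them. Thus
$|Z|\le12\eta L/(\beta R)\le L/R$. \qed
\end{proof}

Now fix a run of the greedy algorithm and an integer $N$. The \emph{band} of a
scale $R$ is the set of greedy edges whose length lies in $[2^{-N}R,R)$. Note
that once an edge of length at least $\theta$ is about to be added, every set of
diameter less than $\theta$ carries at most two ends.

\begin{lemma}\label{lem:band}
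Let $0<\delta\le\min\{\delta_N,2^{-N-1}\}$. If $R$ is $\delta$-straight, then its
band has total length at most $(\gamma N+O(1))L$, where the implied constant is
absolute.
\end{lemma}

\begin{proof}
Rescale so that $R=1$. Partition each interval $[0,L_i]$ into \emph{windows} of
length between $1$ and $2$. A city $v\in X_i$ belongs to the window that contains
$f_i(v)$. There are at most $L$ windows, and their total length is at most $L$.

Call an edge of the band \emph{crossing} if its two cities do not belong to a
common window. We first show that the crossing edges have total length $O(L)$.
By (S1), at most $2L$ edges of the band meet $X_0$, and each is shorter than $1$.
By (S3), every other crossing edge lies in one set $X_i$ and passes over a
boundary between two of its windows. Fix such a boundary and a value
$\theta\in\{2^{-1},\dots,2^{-N}\}$. If an edge of length in $[\theta,2\theta)$
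passes over the boundary, then $f_i$ maps its cities to within distance
$3\theta$ of the boundary. As $\delta\le\theta/2$, all these cities are covered
by $O(1)$ sets of diameter less than $\theta$. So there are $O(1)$ such edges.
Summing over $\theta$ gives total length $O(1)$ for each boundary, as required.

Now fix a window, and consider the ends that lie in it just before the first
edge of the band is added. Placed at the positions given by $f_i$, they form a
line run with error $\delta$. The steps are the edges of the band that meet the
window, and the thresholds are their lengths. A crossing edge is a loss, and any
other edge is a join. An end whose mate lies outside the window counts as a
point without a mate. Every crossing edge is a loss in at most two windows. So
summing Lemma~\ref{lem:line} over all windows proves the bound. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
In every metric TSP instance with at most $n$ cities, every greedy tour is at
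most $(\gamma+o(1))\log n$ times longer than an optimum tour. Hence the
approximation ratio of the greedy algorithm is $(\gamma+o(1))\log n$ on metric,
on graphic, on euclidean, and on rectilinear instances.
\end{theorem}

\begin{proof}
Consider the moment just before the first edge of length at least $\theta$ is
added, and pick one end from each fragment. These ends have pairwise distance at
least $\theta$, so there are at most $L/\theta$ fragments. Hence the edges with
length in $[\theta,2\theta)$ have total length at most $2L$, and every band has
total length at most $2NL$.

Fix $N$, choose $\delta$ as in Lemma~\ref{lem:band}, and let
$I:=\lceil\log n\rceil$. The closing edge, the edges shorter than $2^{-I}L$, and
the edges of length at least $2^{-N}L$ have total length $O(NL)$. Every other
edge lies in the bands of exactly $N$ of the first $I$ scales. By
Lemmas~\ref{lem:straight} and~\ref{lem:band}, the length of the greedy tour
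divided by $L$ is at most
$$\frac{I(\gamma N+O(1))+2N(\delta I+C(\delta))}{N}+O(N).$$
Since $\delta\le1/N$, this is at most $(\gamma+O(1/N))\log n$ plus a term that
depends only on $N$. As $N$ is arbitrary, the upper bound follows. The matching
lower bound is Theorem~\ref{thm:lower}. \qed
\end{proof}

\section{Comments}\label{sec:comments}

Every $L^p$-norm has properties (i) and (ii) of Section~\ref{sec:construction}.
So does every other norm in the plane, if coordinates are taken in an Auerbach
basis. The constant is therefore $\gamma$ in every normed plane.

The grids with two rows and $m$ columns used in~\cite{HW2015,BH2015} cannot
reach $\gamma$. There the first coordinate changes distances by at most $1$, so
for $1/\delta\le R\le m$ the proof of Lemma~\ref{lem:band} works with $m$ in
place of $L=2m$. The ratio of the greedy algorithm on these grids is thus at most
$(\gamma/2+o(1))\log n$.

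The tour $T$ is also an NNR tour if we start at $(1,0)$ and pass through the
rings from the inside out. To see this, consider a step of length greater than
$1$. Each unvisited city lies ahead on the current side, where (ii) applies, or
is on the list in the proof of Lemma~\ref{lem:greedy}. This argument needs
Lemma~\ref{lem:sets}(a) only for the endpoint at which the step starts. For the
nearest neighbor rule we may therefore replace the points $a'+z_i$ and $b'-z_i$
by $a'+\lceil g/2^i\rceil$ for even $t$ and by $b'-\lceil g/2^i\rceil$ for odd
$t$. The proportions become $\frac12,\frac14,\frac18,\dots$, and
Lemma~\ref{lem:sets}(b) holds with their entropy $2$ in place of $h$. The factor
$\frac14$ of~\cite{HW2015} then becomes $\frac12-o(1)$ for all three kinds of
distances, which meets the bound of~\cite{RSL1977}. The difference between the
constants $\frac12$ and $\gamma$ thus has a simple source: an NNR edge needs free
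space around one of its endpoints, while a greedy edge needs it around both.

\end{document}
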